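# Convergence Rates of Single-Run Optimization Algorithms for Max-Plus Queueing Networks: The Role of Volume Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*— A max-plus queueing network with $K$ stations is observed for $n$ customers, after which its service parameters and buffers must be chosen. The inputs are independent and bounded, their laws are unknown, and the mean times are bounded below. The error of a design is the uniform increase in server speed that makes it as good as the optimum. We show that the best worst-case error is governed by the volume growth of the graph on which the network is laid out. For the cycle time we determine this error on every connected graph up to a factor $(\log K)^{3/2}$, and on grids up to a constant. Its order is $\sqrt{(\log K)/n}$ on a line, and $n^{-1/(D+1)}+\sqrt{(\log K)/n}$ on a $D$-dimensional grid with $K\ge n$. On a complete binary tree with $K\ge n$, no algorithm improves on the order $1/\log n$. For the mean system time we also determine the worst-case error up to $(\log K)^{3/2}$, uniformly in the load; the exponent on large grids is then $1/(D+2)$.**

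***Index Terms*—Convergence rates, max-plus networks, minimax bounds, perturbation analysis, single-run optimization.**

## I. Introduction

Perturbation analysis (PA) arose from the wish to improve a production line by watching it once [6]. Feeding PA derivatives into a Robbins–Monro recursion gives the Perturbation-Analysis-Robbins–Monro-Single-Run (PARMSR) algorithm [14]. Tang, Chen, and Han [15] found its almost sure convergence rate for the $GI/G/1$ queue when the observation periods have fixed length. They motivate such periods by two situations in which regenerative cycles are long: high load, and networks with many nodes.

Later work established asymptotic efficiency with averaging [16], and mean square error $O(1/n)$ under contraction conditions [8]. These results concern one fixed system, and their constants depend on its mixing and on the curvature of its performance measure. They do not tell us how long a large network must be watched.

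We answer this question for max-plus networks [1], which include serial lines with blocking and fork–join systems. We optimize over all single-run algorithms and take the worst case over design problems on a given graph. The answer is expressed through $V(R)$, the largest number of stations in a ball of radius $R$. Under Conditions A1)–A3) below, at a fixed high confidence level, and in the range where the upper bounds are small, some cases are as follows.

| Network | Performance measure | Order of the best worst-case error |
|---|---|---|
| Serial line | cycle time | $\sqrt{(\log K)/n}$ |
| Serial line | end-to-end system time | at most $(\log K)^{3/2}/\sqrt n$ |
| $D$-dimensional grid, $K\ge n$ | cycle time | $n^{-1/(D+1)}+\sqrt{(\log K)/n}$ |
| $D$-dimensional grid, $K\ge n$ | system time | $n^{-1/(D+2)}$, up to $(\log K)^{3/2}$ |
| Complete binary tree, $K\ge n$ | either | at least $1/\log n$ |

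Thus all the speeds and buffers of a line can be chosen from a run of length polylogarithmic in $K$, whereas the ordinary PARMSR algorithm may need $\sqrt K$ customers (Section IV). On large two-dimensional grids, no algorithm attains the rate $n^{-1/2}$ uniformly.

Several ingredients come from earlier work.

- Our algorithm optimizes the model built from the empirical laws. It is related to sample-path optimization [13] and is an instance of the product empirical method of Guo *et al.* [5]. Their general sample sizes are linear in the number of inputs and concern bounded functions of finitely many variables. Horizon-free bounds for inventory policies appear in [18].
- Convex comparison of max-plus networks is classical [2]. Lemma 3.2 is a coupling of the kind used in weak transport [4].
- Lemma 3.3 is a first-moment estimate in the spirit of greedy lattice animals [3], which Martin [9] applied to long lines. His continuity estimate [10, Lemma 4.2] involves $\int|F_1-F_2|^{1/2}$, which is typically of order $n^{-1/4}$ for an empirical law.
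- Zeng, Tan, and Xia [19] relate the dimension of a network to the tail index needed for its throughput to stay positive as it grows. Their lower bound routes a path through rare long services, as does ours.

To our knowledge, the dependence of the optimization rate on volume growth has not been identified before.

Section II describes the algorithm and states the main results, and Section III proves them. Section IV gives an implementation by PA and treats unbounded times. Section V records the limits of the results.

## II. The Single-Run Algorithm for Max-Plus Networks

The *layout* is a connected graph on the stations $1,\dots,K$, where $K\ge2$, with graph distance $d$. Let $V(R)$ be the largest cardinality of a ball of radius $R$. Customer $i$ arrives at time $t_i=A_1+\dots+A_i$.

A design $\theta$ belongs to an arbitrary set $\Theta$. It specifies service times $x_{k,i}(\theta)=\varphi_k(\theta,X_{k,i})$ and a finite set $\mathcal E(\theta)$ of constraints $(j,k,b)$, where the *lag* $b$ is a nonnegative integer. Station $k$ completes customer $i$ at time

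$$\tau_k(i)=x_{k,i}(\theta)+\max\{t_i,\ \tau_j(i-b):(j,k,b)\in\mathcal E(\theta),\ b<i\}. \tag{1}$$

We use the following conditions.

A1) Each $\mathcal E(\theta)$ contains $(k,k,1)$ for all $k$, its zero-lag constraints form no cycle, and $d(j,k)\le1+b$ for all $(j,k,b)\in\mathcal E(\theta)$.

A2) The variables $A_i$ and $X_{k,i}$ are independent and take values in $[0,1]$. Their laws are unknown and do not depend on $i$.

A3) The maps $\varphi_k(\theta,\cdot):[0,1]\to[0,1]$ are known, nondecreasing, and 1-Lipschitz. For a known $m\in(0,1]$, we have $EA_1\ge m$ and $Ex_{k,1}(\theta)\ge m$ for all $k,\theta$.

A serial line has constraints $(k-1,k,0)$, and blocking before service adds $(k+1,k,b_k)$ with arbitrary capacities $b_k\ge1$. Blocking after service also satisfies A1), since a constraint coming from $r$ stations downstream has lag at least $r$. Condition A3) covers scale and location parameters. We assume no densities, no convexity in $\theta$, and no uniform stability.

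A *single-run algorithm of length $n$* is any possibly randomized function of $\{A_i,X_{k,i}:i\le n\}$ with values in $\Theta$. This includes the PARMSR algorithm with any gains and any observation period. When the maps $\varphi_k(\theta,\cdot)$ used during the run are invertible, these data can be read from the sample path.

Fix an output station $o$, and multiply all service times by $s>0$. We write $J(\theta;s)$ for either of two performance measures:

- the *system time* $\lim_i E[\tau_o(i)-t_i]$, which may be infinite;
- the *cycle time* $\limsup_i E\tau_o(i)/i$, computed with all $t_i=0$.

Let $C(\theta)$ be a known cost, and suppose that $J^*=\inf_\Theta[J(\theta;1)+C(\theta)]$ is finite. The error of a design is

$$\Delta(\theta)=\inf\Big\{\delta\ge0:\ J\Big(\theta;\frac1{1+\delta}\Big)+C(\theta)\le J^*\Big\}. \tag{2}$$

For the cycle time with $C=0$, this is the relative error $J(\theta;1)/J^*-1$. For the system time it remains meaningful near the stability boundary.

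For the system time, let $H\ge1$ be an integer such that every design has a chain of $H$ stations, linked by zero-lag constraints and ending at $o$. The value $H=1$ is always allowed, and $H=K$ is allowed for the last station of a serial line. For the cycle time put $H=\infty$. Define

$$r_n=\max_{R=1,2,\dots}\ \min\left\{\frac1R,\ \sqrt{\frac{V(R)}{n\min(R,H)}}\right\}. \tag{3}$$

Always $r_n\ge n^{-1/2}$. For a serial line with $H\ge K$ we have $r_n\le\sqrt{3/n}$. On the grid $\{1,\dots,K^{1/D}\}^D$, the volume $V(R)$ is of order $\min(R^D,K)$. Hence $r_n$ is of order

$$\min\Big\{n^{-1/(D+1)},\sqrt{K^{1-1/D}/n}\Big\}\ \text{ if }H=\infty,\qquad \min\Big\{n^{-1/(D+2)},\sqrt{K/n}\Big\}\ \text{ if }H=1. \tag{4}$$

Below, $c$ denotes a positive constant that may change between occurrences. It is absolute, except that it may depend on $D$ in statements about grids. Fix $\eta\in(0,1)$ and a sufficiently large absolute constant $c_0$, and put

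$$\Lambda=\log(2K/\eta),\qquad \delta_n=c_0m^{-2}\Lambda^{3/2}r_n,\qquad \sigma=1+\delta_n .$$

Let $\hat J$ be the performance measure when every input is drawn independently from the empirical law of its $n$ observations. The algorithm is

$$\theta_n\in\arg\min_{\theta\in\Theta}\,[\hat J(\theta;1/\sigma)+C(\theta)]. \tag{5}$$

The assertions about $\theta_n$ apply to every minimizer, whenever one exists.

*Theorem 2.1:* Let A1)–A3) hold and let $\delta_n\le1/6$. With probability at least $1-\eta$,

$$\hat J(\theta;s)\le J(\theta;\sigma s),\qquad J(\theta;s)\le\hat J(\theta;\sigma s),\qquad\forall\theta\in\Theta,\ s\in[\tfrac12,1], \tag{6}$$

and $\Delta(\theta_n)\le3\delta_n$.

*Theorem 2.2:* Fix any layout and any $n$. Let $J$ be the cycle time, or the system time with $H=1$. There is a design problem on this layout such that, for every single-run algorithm $\tilde\theta_n$, some input laws satisfying A1)–A3) with $m=1/2$ give

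$$P\{\Delta(\tilde\theta_n)\ge c\,r_n\}\ge1/32 .$$

Two variants also hold.

1) For the cycle time, $r_n$ may be replaced by $r_n+\min\{1,\sqrt{(\log K)/n}\}$.

2) The problem can be taken with $C=0$, $\Theta$ convex, and $J$ convex in $\theta$, if $r_n$ is replaced by $\max_R\min\{1/R,V(R)/n\}$ for the cycle time, and by $\max_R\min\{1/R,RV(R)/n\}$ for the system time.

For $K\ge n$, the quantities in 2) have orders $n^{-1/(D+1)}$ and $n^{-1/(D+2)}$ on a grid, and at least $1/\log n$ on a complete binary tree. The slow rates therefore occur even for convex problems.

*Theorem 2.3:* For the cycle time on a $D$-dimensional grid, $D\ge1$, Theorem 2.1 holds with $\delta_n=c\,m^{-2}r_n^*$, where

$$r_n^*=\sqrt{\Lambda/n}+\min\Big\{n^{-1/(D+1)},\sqrt{K^{1-1/D}/n}\Big\}.$$

Consequently, fix $D$, $m\le1/2$, and $\eta<1/32$, and suppose that $\delta_n\le1/6$. Then the smallest error that can be guaranteed with probability $1-\eta$ for all problems on the grid is of exact order $r_n^*$.

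## III. The Proofs of the Main Results

Extend the inputs to indices $i\le0$, and call $(k,i)$ a *site*. A *path* $\pi$ starts at $(o,0)$ and makes finitely many moves from $(k,i)$ to $(j,i-b)$, where $(j,k,b)\in\mathcal E(\theta)$. If it has $|\pi|$ sites and ends at index $-\ell(\pi)$, put

$$\|\pi\|=|\pi|+\ell(\pi),\qquad x(\pi)=\sum_{(k,i)\in\pi}x_{k,i},\qquad A(\pi)=\sum_{-\ell(\pi)<i\le0}A_i .$$

By A1), the sites of a path are distinct, and the distances between its successive stations add up to at most $\|\pi\|$. Define

$$\mathcal J[x,A]=E\sup_\pi\{x(\pi)-A(\pi)\}\qquad\text{or}\qquad \mathcal J[x,A]=\limsup_{N\to\infty}\frac1NE\max_{\ell(\pi)<N}x(\pi)$$

for the system time and the cycle time, respectively. Iterating (1), and using monotone convergence for the system time, gives $J(\theta;s)=\mathcal J[sx(\theta),A]$. For $A\ge0$,

$$\mathcal J[tx,A]\ge t\,\mathcal J[x,A],\qquad t\ge1. \tag{7}$$

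We shall use Kingman's inequality [7]: a random walk started at zero, whose i.i.d. steps have mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$.

The upper bounds have three steps. We represent the estimation error by extra delays with small second moments, bound the delay that a path can collect, and absorb it in a change of speed.

Put $X_{0,i}=1-A_i$, let $\hat P$ denote the empirical law, and set

$$h_k=\int_0^1\Big|\sqrt{P\{X_k>t\}}-\sqrt{\hat P\{X_k>t\}}\Big|\,dt,\qquad v_k=4h_k^2,\qquad 0\le k\le K .$$

*Lemma 3.1:* With probability at least $1-\eta$, for $B=\{0\}$ and for every ball $B$ of the layout,

$$\sum_{k\in B}v_k\le16(|B|+\Lambda)/n . \tag{8}$$

*Proof:* The relative entropy of Bernoulli laws with parameters $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. For an empirical frequency $\hat p$, Chernoff's bound therefore gives $P\{n(\sqrt{\hat p}-\sqrt p)^2\ge u\}\le2e^{-u}$. Integration and Jensen's inequality yield $E\exp(nh_k^2/2)\le3$.

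The $h_k$ are independent, so $n\sum_Bh_k^2\le3|B|+4\Lambda$ outside an event of probability $e^{-2\Lambda}$. There are at most $K^2+1$ sets $B$, and a union bound completes the proof. ∎

Write $Y\le_{\rm icx}Y'$ if $Ef(Y)\le Ef(Y')$ for every nondecreasing convex $f$.

*Lemma 3.2:* Let $X,Y\in[0,1]$ have tails $p(t)=P\{X>t\}$ and $q(t)=P\{Y>t\}$, and put $h=\int_0^1|\sqrt p-\sqrt q|\,dt$. One can construct $\psi\in[0,1]$ jointly with $X$ so that $E\psi^2\le4h^2$ and

$$\varphi(Y)\le_{\rm icx}\varphi(X)+\psi$$

for every nondecreasing 1-Lipschitz $\varphi$.

*Proof:* Let $U$ be uniform on $(0,1)$. Put $\lambda=(1-p/q)^+$, with $\lambda=0$ where $q=0$, and take

$$X=\int_0^1I_{[U<p(t)]}dt,\qquad Y=\int_0^1I_{[U<q(t)]}dt,\qquad \psi=\int_0^1\lambda(t)I_{[U<q(t)]}dt .$$

Since $\lambda\sqrt q\le2|\sqrt q-\sqrt p|$, Minkowski's inequality gives $E\psi^2\le4h^2$.

For $u\in[0,1]$ we have $\min(u,q)\le\min(u,p)+\lambda\min(u,q)$. Multiplying by $\varphi'(t)\in[0,1]$ and integrating gives

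$$E[\varphi(Y);U<u]\le E[\varphi(X)+\psi;U<u].$$

The variable $\varphi(Y)$ is nonincreasing in $U$. For each real $z$, the event $\{\varphi(Y)>z\}$ thus agrees a.s. with some $\{U<u\}$. It follows that $E(\varphi(Y)-z)^+\le E(\varphi(X)+\psi-z)^+$ for all $z$, which is the stated order. ∎

*Lemma 3.3:* Mark the sites independently, marking $(k,i)$ with probability $q_k$. Let $\beta\in(0,1]$ and $g(k,k')\ge0$ satisfy

$$S:=\frac{2e}{\beta}\max_k\sum_{k'}q_{k'}e^{-g(k,k')}\le\frac12 .$$

There is a variable $Z\ge0$ with $EZ\le2S$ that has the following property. If the marked sites of a path $\pi$ lie successively at stations $k_1,\dots,k_\nu$, and $k_0=o$, then

$$\nu\le\beta\ell(\pi)+\sum_{r=1}^\nu g(k_{r-1},k_r)+Z .$$

In particular, $\nu\le2\beta\|\pi\|+Z$ when $g=\beta d$.

*Proof:* Define $e^Z$ as one plus the sum of $\exp\{\nu+\beta i_\nu-\sum_rg(k_{r-1},k_r)\}$ over all $\nu\ge1$ and all sequences of distinct marked sites $(k_r,i_r)$ with $0\ge i_1\ge\dots\ge i_\nu$. The path inequality follows by keeping one term. Since $\sum_{i\ge0}e^{-\beta i}\le2/\beta$, independence gives $Ee^Z\le1+\sum_{\nu\ge1}S^\nu\le1+2S$. ∎

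*Lemma 3.4:* Let $\psi_{k,i}\in[0,1]$, $0\le k\le K$, be independent, with laws not depending on $i$ and with $E\psi_{k,i}^2\le v_k$. Suppose that the numbers $v_k$ satisfy (8). Put

$$\Psi(\pi)=\sum_{(k,i)\in\pi}\psi_{k,i}+\sum_{-\ell(\pi)<i\le0}\psi_{0,i}.$$

If $\Lambda r_n\le1/4$, there is an integrable $Z\ge0$ such that

$$\Psi(\pi)\le\delta\|\pi\|+Z\quad\text{for all }\pi,\qquad EZ\le\delta H, \tag{9}$$

with $\delta=c\Lambda^{3/2}r_n$. On a grid with $H=\infty$, (9) holds with $\delta=c\,r_n^*$, without the restriction on $\Lambda r_n$.

*Proof:* Choose $w_0\ge\sqrt{128\Lambda/n}$ and put $w_j=2^jw_0$. Let $j_*$ be the least $j\ge0$ with $w_j\ge\min(1,2Kw_0)$. Then $j_*\le3\Lambda$, and

$$\psi_{k,i}\le w_0+\sum_{j<j_*}w_jI_{[\psi_{k,i}>w_j]}+\psi_{k,i}I_{[\psi_{k,i}>w_{j_*}]} .$$

The last term vanishes if $2Kw_0\ge1$. Otherwise, its sum over $k=1,\dots,K$ has variance at most $\bar v:=\sum_{k\ge1}v_k$, and mean at most $\bar v/(2Kw_0)\le w_0/2$ by (8). Also $E\psi_{0,i}^2\le w_0^2/4$. Apply Kingman's inequality to these two sequences, after subtracting $w_0$ from each term. We get

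$$\Psi(\pi)\le3w_0\|\pi\|+\sum_{j<j_*}w_j\nu_j(\pi)+Z',\qquad EZ'\le w_0+\frac{\bar v}{w_0}I_{[2Kw_0<1]}, \tag{10}$$

where $\nu_j(\pi)$ counts the sites of $\pi$ with $\psi_{k,i}>w_j$.

We apply Lemma 3.3 at each level $j$, with $q_{k,j}=P\{\psi_{k,i}>w_j\}\le v_k/w_j^2$, and denote its quantities by $\beta_j,S_j,Z_j$. The function $e^{-\beta d(k,\cdot)}$ is a convex combination of indicators of balls. Thus (8) shows that, for $g=\beta_jd$,

$$S_j\le\frac{32e\,[U(\beta_j)+\Lambda]}{nw_j^2\beta_j},\qquad U(\beta):=\max_k\sum_{k'}e^{-\beta d(k,k')} . \tag{11}$$

*1) General layout.* Take $w_0=27\sqrt\Lambda\,r_n$ and $\beta_j=\max(2^{-j},4\Lambda r_n)$. Put $H_j=\min(1/\beta_j,H)\ge1$.

The integer $R=\lceil\Lambda/\beta_j\rceil$ is at most $2\Lambda/\beta_j<1/r_n$. Hence (3) gives

$$V(R)\le nr_n^2\min(R,H)\le2\Lambda nr_n^2H_j .$$

Moreover $U(\beta_j)\le V(R)+Ke^{-\Lambda}\le V(R)+1$. By (11) and $nr_n^2\ge1$,

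$$S_j\le\frac{128e\Lambda r_n^2H_j}{w_j^2\beta_j}\le\frac{w_0^2H_j}{2w_j^2\beta_j}.$$

Since $w_j\beta_j\ge w_0$, this yields $S_j\le1/2$ and $w_jEZ_j\le w_0H_j$. We also have $\sum_{j<j_*}w_j\beta_j\le3\Lambda w_0+8\Lambda r_n$.

Finally, if $2Kw_0<1$, then $K<1/r_n$. Hence $K=V(K)\le nr_n^2H$, and (8) gives $\bar v\le w_0^2H$. Substitution in (10) proves (9).

*2) Grid with $D\ge2$.* Here $U(\beta)\le\min\{K,(3/\beta)^D\}$. Put $y_j=nw_j^2$ and

$$\beta_j=64e\,3^D\Big[\min\{y_j^{-1/(D+1)},K/y_j\}+\Lambda/y_j\Big].$$

Take $w_0$ to be a large constant times $\sqrt{\Lambda/n}$, so that $\beta_j\le1$. Whichever term attains the minimum, (11) gives $S_j\le1/2$.

The numbers $w_jy_j^{-1/(D+1)}$ increase geometrically, and are at most $n^{-1/(D+1)}$ for $j<j_*$. The numbers $w_jK/y_j$ decrease geometrically. As functions of $w_j$, the two expressions meet at the value $\sqrt{K^{1-1/D}/n}$. Also $\sum_jw_j\Lambda/y_j\le2\Lambda/(nw_0)$. Therefore $\sum_{j<j_*}w_j\beta_j\le c\,r_n^*$, and (10) proves (9).

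*3) Line.* The levels must now share one second-moment bound. Put $a=\lceil\Lambda\rceil$ and $\bar q_{l,j}=a^{-1}\sum_{|k-l|\le a}q_{k,j}$. By (8), $\sum_{|k-l|\le a}v_k\le64a/n$. Since $\sum_jw_j^2q_{k,j}\le\frac43v_k$,

$$\sum_jw_j^2\bar q_{l,j}\le86/n. \tag{12}$$

Again put $y_j=nw_j^2$, and take

$$\beta_j=(\Lambda y_j)^{-1/2}+\frac{1024e\Lambda}{y_j},\qquad g_j(k,k')=\frac{16e}{\beta_j}\sum_{l=\min(k,k')}^{\max(k,k')-1}\bar q_{l,j}.$$

Let $w_0$ be a large constant times $\sqrt{\Lambda/n}$, so that $\beta_j\le1$.

Suppose that $|k-k'|\ge a$. Every station between $k$ and $k'$, endpoints included, then occurs in at least $a$ of the averages in $g_j(k,k')$. So $g_j(k,k')$ is at least $16e/\beta_j$ times the sum of $q_{l,j}$ over these stations. For every $t>0$,

$$\sum_{k'\ge k}q_{k',j}\exp\Big(-t\sum_{l=k}^{k'}q_{l,j}\Big)\le\int_0^\infty e^{-tu}du=\frac1t,$$

and the same bound holds to the left of $k$. The stations with $|k-k'|<a$ have total marking probability at most $128\Lambda/y_j$. Thus

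$$S_j\le\frac{2e}{\beta_j}\Big(\frac{128\Lambda}{y_j}+\frac{\beta_j}{8e}\Big)\le\frac12 .$$

Between consecutive marks, a path crosses every edge separating their stations. It makes at most $\|\pi\|$ edge crossings in all. Lemma 3.3 therefore gives

$$\sum_{j<j_*}w_j\nu_j(\pi)\le\|\pi\|\Big[\sum_{j<j_*}w_j\beta_j+16e\max_l\sum_j\frac{w_j}{\beta_j}\bar q_{l,j}\Big]+\sum_{j<j_*}w_jZ_j .$$

The first sum in brackets is at most $3\Lambda(\Lambda n)^{-1/2}+c\Lambda/(nw_0)$. Since $w_j/\beta_j\le w_j^2\sqrt{\Lambda n}$, (12) bounds the second term by $c\sqrt{\Lambda/n}$. Together with (10), this proves (9). ∎

*Lemma 3.5:* Let $x_{k,i}$ and $A_i$ be independent and nonnegative, with laws not depending on $i$ and with finite means at least $\mu\in(0,1]$. Suppose that $EA_1^2\le EA_1$. Let nonnegative variables $\psi_{k,i}$, possibly dependent on $x$ and $A$, satisfy (9) with an integrable $Z$ and $0<\delta\le\mu/6$. Then

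$$\mathcal J[x+\psi,A-\psi_0]\le\mathcal J[(1+14\delta/\mu^2)x,A].$$

*Proof:* Put $\kappa=2\delta/\mu\le1/3$. For a single service time $x$ and a nondecreasing convex $f$,

$$Ef(x+\kappa x)\ge Ef(x+\kappa Ex)+\kappa E[f'_+(x+\kappa Ex)(x-Ex)]\ge Ef(x+\delta),$$

because two nondecreasing functions of $x$ are nonnegatively correlated. Thus $x+\delta\le_{\rm icx}(1+\kappa)x$.

A maximum over finitely many paths is nondecreasing and convex in each service time. Replacing the independent variables one at a time, and passing to the limit, shows that $\mathcal J$ respects this order.

For the cycle time, (9) now gives $\mathcal J[x+\psi,A-\psi_0]\le(1+\kappa)\mathcal J[x,A]+\delta$. The assertion follows from $\mathcal J[x,A]\ge\mu$.

For the system time, put $Z''=\sup_{\ell\ge0}\sum_{-\ell<i\le0}(\delta-\kappa A_i)$. The steps have mean at most $-\kappa EA_1/2$ and variance at most $\kappa^2EA_1$, so $EZ''\le\kappa$. By (9),

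$$x(\pi)+\Psi(\pi)-A(\pi)\le(x+\delta)(\pi)-(1-\kappa)A(\pi)+Z+Z'' .$$

Since $(1+\kappa)/(1-\kappa)\le1+3\kappa$, it follows that

$$\mathcal J[x+\psi,A-\psi_0]\le\mathcal J[(1+\kappa)x,(1-\kappa)A]+2\kappa H\le\mathcal J[(1+3\kappa)x,A]+2\kappa H .$$

The chain of $H$ stations gives $\mathcal J[(1+3\kappa)x,A]\ge\mu H$. By (7), a further factor $1+2\kappa/\mu$ on the service times absorbs $2\kappa H$. Finally, $(1+3\kappa)(1+2\kappa/\mu)\le1+7\kappa/\mu$. ∎

*Proof of Theorem 2.1:* Fix data satisfying (8), a design $\theta$, and $s\in[1/2,1]$. True and empirical means differ by at most $2h_k\le\sqrt{32\Lambda/n}\le m/2$. So all mean times at scale $s$ are at least $\mu=m/4$ under both laws.

Apply Lemma 3.2 independently to every input, with $X$ having the true law and $Y$ the empirical law. Use $s\varphi_k(\theta,\cdot)$ for the service times and the identity for $1-A_i$. Maxima over paths are also nondecreasing and convex in each $1-A_i$. Hence

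$$\hat J(\theta;s)\le\mathcal J[sx(\theta)+\psi,A-\psi_0].$$

For large $c_0$, the assumption $\delta_n\le1/6$ implies the smallness conditions of Lemmas 3.4 and 3.5. These lemmas bound the right-hand side by $J(\theta;\sigma s)$. Exchanging the two laws gives the other half of (6).

For every $\theta$, (5) and (6) imply

$$J(\theta_n;\sigma^{-2})+C(\theta_n)\le\hat J(\theta_n;\sigma^{-1})+C(\theta_n)\le\hat J(\theta;\sigma^{-1})+C(\theta)\le J(\theta;1)+C(\theta).$$

Thus $\Delta(\theta_n)\le\sigma^2-1\le3\delta_n$. ∎

*Proof of Theorem 2.2:* We use Assouad's method [17].

*1) The problem.* Fix $R$, and let $o$ be the center of a ball of radius $R$ with $V=V(R)$ stations. Form $V'=\lfloor V/2\rfloor\ge V/3$ disjoint pairs in this ball. Use the constraints $(j,k,1)$ for all $d(j,k)\le1$, so that a path has one site at each index it spans. Put

$$x_{k,i}(\theta)=\frac{1+\theta_kX_{k,i}}2,\qquad A_i=\frac12+\frac1{16R}.$$

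Let $\Theta$ consist of the $\theta\in[0,1]^K$ whose coordinates add up to one in each pair.

The $X_{k,i}$ take values in $\{0,1\}$ and vanish at unpaired stations. Call a site *marked* if $X_{k,i}=1$. In each pair, one *bad* station has marking probability $\alpha+\varepsilon$, and the other has marking probability $\alpha$. The algorithm does not know which is bad.

Let $R'=1$ for the cycle time and $R'=R$ for the system time. Put $q=1/(400RR'V)$, and choose

$$(\alpha,\varepsilon)=(q,\sqrt{q/n})\ \text{ if }nq\ge1,\qquad(\alpha,\varepsilon)=\big(0,\min\{q,\tfrac1{4n}\}\big)\ \text{ otherwise}. \tag{13}$$

In both cases $\alpha+\varepsilon\le2q$ and $(\sqrt{\alpha+\varepsilon}-\sqrt\alpha)^2\le1/(4n)$.

Let $J_\alpha(\theta)$ be the performance at $s=1$ when all paired stations have marking probability $\alpha$, and take $C=-J_\alpha$. Then $J(\theta;1)+C(\theta)\ge0$, with equality when $\theta$ vanishes at the bad stations. So $J^*=0$.

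Let $M(\theta)$ count the bad stations with $\theta_k\ge1/2$. We shall prove that

$$\Delta(\theta)\ge\varepsilon R'M(\theta)/48. \tag{14}$$

To compare $J$ with $J_\alpha$, raise the marking probabilities from $\alpha$ to $\alpha+\varepsilon$ one site at a time. Each change raises the expectation by $\varepsilon$ times the mean effect of marking that site, and this effect is nonnegative.

*2) Cycle time.* Consider paths with $N$ sites. Take a site $(k,i)$ with $k$ counted by $M$ and $R\le-i<N$. With probability at least $1-8RVq\ge1/2$, no other mark has an index differing from $i$ by less than $2R$.

On this event, a longest path can be rerouted through $(k,i)$ without losing a mark, because the ball has diameter at most $2R$. Marking $(k,i)$ then adds at least $1/4$. Summing over the sites and letting $N\to\infty$ gives $J(\theta;1)-J_\alpha(\theta)\ge\varepsilon M/8$.

Since $J(\theta;1)\le1$, we have $J(\theta;1/(1+\delta))\ge J(\theta;1)-\delta$. This proves (14).

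*3) System time.* The value of a path is

$$x(\pi)-A(\pi)=\frac12+\frac12\sum_{(k,i)\in\pi}\theta_kX_{k,i}-\frac{\ell(\pi)}{16R}.$$

Let $\Gamma$ be the largest $\ell+1$ such that the indices $-\ell,\dots,0$ carry more than $\ell/(8R)$ marks, with $\Gamma=0$ if there is no such $\ell$. Some optimal path has at most $\Gamma+1$ sites, and the optimal value is $1/2$ when $\Gamma=0$.

If such an interval carries $j$ marks, then $j\ge1$ and $\ell+1\le8Rj$. The probability that the first $8Rj$ indices carry at least $j$ marks is at most $(16RjVq)^j/j!\le(9R)^{-j}$. Therefore

$$P\{\Gamma>0\}\le\frac18,\qquad E\Gamma\le\sum_{j\ge1}8Rj(9R)^{-j}\le2 .$$

These bounds hold whenever all marking probabilities in the ball are at most $2q$. Evaluating an optimal path at the higher speed gives $J(\theta;1/(1+\delta))\ge J(\theta;1)-3\delta$.

Now take $k$ counted by $M$ and $R\le-i<2R$. Marking $(k,i)$ creates a path of value at least $1/2+1/8$. Its mean effect is thus at least $\frac18\cdot\frac78\ge\frac1{16}$. There are $RM$ such sites, so $J(\theta;1)-J_\alpha(\theta)\ge\varepsilon RM/16$. This proves (14) again.

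*4) Testing.* Choose the bad stations independently and uniformly. Fix one pair, and condition on the choices in the others. The two possible laws $P_1,P_2$ of the data differ in $2n$ Bernoulli observations. By the bounds following (13),

$$\int\sqrt{dP_1dP_2}\ge\Big(1-\frac1{4n}\Big)^{2n}\ge\frac12 .$$

The Schwarz inequality gives $\int\min(dP_1,dP_2)\ge1/8$. One coordinate in each pair is at least $1/2$, so the pair contributes to $M(\tilde\theta_n)$ with probability at least $1/16$.

Thus $EM\ge V'/16$. Since $M\le V'$, we get $P\{M\ge V'/32\}\ge1/32$, and this also holds for some fixed choice of the bad stations. By (13),

$$\varepsilon R'V\ge c\min\Big\{\frac1R,\sqrt{\frac{R'V}{Rn}}\Big\}.$$

Combining this with (14), and choosing the best $R$, proves the main assertion.

For variant 2), always use the second choice in (13). Then $J_\alpha=1/2$, so $C$ may be replaced by zero, and $\varepsilon R'V\ge c\min\{1/R,R'V/n\}$. The measure $J$ is convex in $\theta$ because each path value is affine in $\theta$.

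*5) The term $\sqrt{(\log K)/n}$.* Direct a spanning tree toward $o$ with zero lags, and add the constraints $(k,k,1)$. A path now visits each station in at most one stretch. By the law of large numbers, the cycle time is $\max_kEx_{k,1}(\theta)$.

Keep the same formula for the service times. Let $\Theta$ consist of the vectors with one coordinate equal to $0$ and all others equal to $1$. Let one uniformly chosen station have marking probability $\frac12+\varepsilon$ and the others $\frac12$, where $\varepsilon=\frac18\min\{1,\sqrt{(\log K)/n}\}$. A design that misses this station has $\Delta=2\varepsilon/3$.

Let $\mathcal L_k$ be the likelihood ratio of the $k$th alternative with respect to the law $P_0$ in which all marking probabilities are $\frac12$. Then

$$E_0(\mathcal L_k-1)^2=(1+4\varepsilon^2)^n-1\le K^{1/16}-1\le K/16 .$$

The probability of finding the station is at most $K^{-1}E_0\max_k\mathcal L_k\le K^{-1}(1+K/4)\le3/4$. Taking whichever of the two problems gives the larger bound proves variant 1). ∎

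*Proof of Theorem 2.3:* Use the grid case of Lemma 3.4 in the proof of Theorem 2.1. The matching lower bound follows from variant 1) of Theorem 2.2 and (4). ∎

## IV. The PARMSR Algorithm with Replayed Periods, and Unbounded Times

The ordinary PARMSR algorithm does not attain these rates. Consider a serial line with infinite buffers, and take

$$x_{k,i}=\theta_k\in[\tfrac12,1],\qquad A_i=\tfrac34,\qquad C(\theta)=\sum_k(1-\theta_k).$$

Start the projected recursion at $(1,\dots,1)$. The $k$th PA derivative for customer $i$ is the number of visits of its critical path to station $k$, minus one. It is positive at no more than $i-1$ stations.

After $n$ customers, fewer than $n^2/2$ coordinates have therefore left the value $1$, whatever the positive gains and the observation period. If $n\le\sqrt{2K}$, some station still has load $4/3$, and the system-time error is $\Delta\ge1/3$.

The remedy is to run the recursion on resampled data. We use the following condition.

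A4) The measure $J$ is the system time, $x_{k,i}=\theta_kX_{k,i}$, and $\Theta\subset[0,1]^K$ is convex and compact. The constraints do not depend on $\theta$, and every station is linked to $o$ by a zero-lag chain. The cost $C$ is convex with subgradients of norm at most $B_1$, and $J^*-\min C\le B_2$, for known $B_1,B_2$.

Put $\zeta=m\delta_n/4$ and

$$L=\Big\lceil\frac{6(B_2+1)}\zeta+\frac{2K}{\zeta^2}\log\frac{2K}{\zeta^2}\Big\rceil,\qquad G=L\sqrt K+B_1,\qquad N=\Big\lceil\frac{KG^2}{(\eta\zeta)^2}\Big\rceil .$$

Start from any $\vartheta_1\in\Theta$. At step $r$, simulate $L$ customers from the empty state, with empirical inputs, design $\vartheta_r$, and scale $1/\sigma$. Let $f_r$ be the PA subgradient of the last system time, plus a subgradient of $C$. With $\Pi_\Theta$ the Euclidean projection, set

$$\vartheta_{r+1}=\Pi_\Theta\Big(\vartheta_r-\frac{\sqrt K}{G\sqrt N}f_r\Big),\qquad\bar\vartheta=\frac1N\sum_{r=1}^N\vartheta_r .$$

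*Theorem 4.1:* If A1)–A4) hold and $\delta_n\le1/6$, then $\Delta(\bar\vartheta)\le6\delta_n$ with probability at least $1-2\eta$. The number $NL$ of simulated customers is polynomial in $K,n,1/m,1/\eta,B_1,B_2$.

*Proof:* Fix data satisfying (8), so that (6) holds. Let $\hat J_L(\theta)$ be the mean of the simulated system time. The function $F=\hat J_L+C$ is convex, and $\min F\le J^*$.

The $f_r$ are unbiased subgradients of $F$ with norm at most $G$, and $\Theta$ has diameter at most $\sqrt K$. The standard averaging bound [12] gives $EF(\bar\vartheta)-\min F\le G\sqrt{K/N}\le\eta\zeta$. With probability at least $1-\eta$, therefore, $F(\bar\vartheta)\le J^*+\zeta$, and hence $\hat J_L(\bar\vartheta)\le B_2+1$. Fix such a $\bar\vartheta$.

Cut the indices $i\le0$ into successive blocks of length $L$. At scale $1/\sigma$, define three quantities for block $j$:

- $Q_j$, the largest total service time along a chain of constraints inside the block;
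- $T_j$, the sum of its interarrival times;
- $W_j$, the system time of its last customer, computed from this block alone.

By A1) and A4), every chain inside the block extends to one starting at station $o$ at the last index of the block. Thus $Q_j\le W_j+T_j$. For the same reason, at scale $\sigma^{-2}$ a path ending in block $j+1$, $j\ge1$, has value at most

$$Y_j=\sum_{r\le j}(Q_r/\sigma-T_r)+W_{j+1}.$$

The empirical mean interarrival time is at least $m/2$, so

$$EY_j\le2j(B_2+1)-\tfrac43jL\zeta\le-jL\zeta .$$

The variable $Y_j$ depends on at most $4jLK$ independent inputs, each of which changes it by at most one. The bounded differences inequality [11] gives $Ee^{t(Y_j-EY_j)}\le e^{t^2jLK/2}$. With $t=\zeta/K$,

$$\sum_{j\ge1}EY_j^+\le\frac K\zeta\sum_{j\ge1}e^{-jL\zeta^2/(2K)}\le\zeta .$$

Paths ending in the first block have value at most $W_1$. Hence $\hat J(\bar\vartheta;\sigma^{-2})\le\hat J_L(\bar\vartheta)+\zeta$, and (6) gives $J(\bar\vartheta;\sigma^{-3})+C(\bar\vartheta)\le J^*+2\zeta$.

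Since $\sigma^4\le2$, we have $J(\bar\vartheta;\sigma^{-4})\ge m/2$. By (7), $J(\bar\vartheta;\sigma^{-3})\ge J(\bar\vartheta;\sigma^{-4})+2\zeta$. It follows that $\Delta(\bar\vartheta)\le\sigma^4-1\le6\delta_n$. ∎

Boundedness of the inputs can be relaxed at a logarithmic price.

*Theorem 4.2:* In A2), replace boundedness by the requirement that every input is nonnegative with tail at most $2e^{-t}$. In A3), let $\varphi_k(\theta,\cdot)$ map $[0,\infty)$ into itself, with $\varphi_k(\theta,0)\le1$. Then Theorem 2.1 holds, with probability at least $1-2\eta$, for

$$\delta_n=c\,m^{-4}\log^2(2nK/\eta)\,\Lambda^{3/2}r_n .$$

*Proof:* Truncate all inputs at $B=4m^{-1}\log(2nK/\eta)$, and call the resulting measure $J^B$. With probability at least $1-\eta$ no observation is truncated, so $\hat J$ is unchanged.

Use $4B$ as the unit of time, divide the truncated $X_{k,i}$ by $B$, and regard $s\in[1/2,2]$ as part of the design. Truncation lowers each mean by at most $2e^{-B}\le m/2$ in the original units. So the truncated network satisfies A1)–A3) with $m$ replaced by $\mu=m/(16B)$. For large $c$, Theorem 2.1 compares $J^B$ and $\hat J$ in both directions with the factor $\sigma'=1+\delta_n/3$.

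The total amount truncated from the inputs of one customer has $L^2$ norm at most $2(K+1)e^{-B/2}\le\frac12n^{-1/2}$. By Kingman's inequality, the removed parts of the times satisfy (9) with $\delta=n^{-1/2}$. In the new unit, $EA_1^2\le EA_1$ holds with or without truncation.

Apply Lemma 3.5 once to the truncated network, restoring the service times, and once to the original network, shortening the interarrival times. This compares $J$ and $J^B$ in both directions with the factor $\sigma'$. Since $\sigma'^2\le\sigma$, (6) follows, and with it the bound on $\Delta(\theta_n)$. ∎

## V. Concluding Remark

For max-plus networks satisfying A1)–A3), the worst-case rate of single-run optimization is given by the volume growth formula (3), up to $(\log K)^{3/2}$. For the cycle time on grids, Theorem 2.3 gives the exact order. The lower bounds concern the hardest problem on a layout, and a particular problem may be easier. For the system time they are proved only for $H=1$. The constants have not been optimized, and the proofs use independence between stations and the convexity of the max-plus recursion. Networks with merging routes or several customer classes are not covered.
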